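# Minimax error of sparse regression when many outputs are adversarially contaminated

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $s$-sparse linear regression in dimension $d$, with Gaussian inputs and noise, when an adversary who sees the sample replaces $o$ of the $n$ outputs. Sasai and Fujisawa (2020) bounded the error of the extended Lasso by a sparsity term plus an outlier term, when $s\log d$ and $o\log n$ are small compared with $n$. We determine how far any estimator can extend a bound of this form. For identity covariance, $d\ge2s$ and $m=n-2o\ge\max\{2s,\log^2(nd)\}$, the minimax error at a fixed confidence level of at least $6/7$ is of order
$$\sigma\min\Big\{1,\sqrt{\tfrac{s\log(ed/s)}n}+\tfrac on\Big\}\Big[\tbinom ds\tbinom n{2o}\Big]^{1/(n-2o-s)} .$$
If moreover $m/n\to0$ and $h=\frac s{m-s}\log\frac{dn}{sm}$ has a finite limit, we obtain the exact asymptotic constant. Under Huber's contamination the error is only $O(\sigma n/m)$, provided that $s\log(ed/s)/n$ and $\sqrt n/m$ are small. This can be smaller by a power of $n$.

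## 1 Introduction

Consider the linear model
$$y_i=X_i^\top\beta^*+\xi_i,\qquad i=1,\dots,n,$$
where $X_i\sim\mathcal N(0,\Sigma)$ and $\xi_i\sim\mathcal N(0,\sigma^2)$ are all independent, and $\beta^*\in\mathbb R^d$ has at most $s\ge1$ non-zero entries. We observe $X=(X_1,\dots,X_n)^\top$ and $Y=y+\sqrt n\theta^*$. An adversary chooses $\theta^*$, with $\|\theta^*\|_0\le o$, after seeing $X$, $y$ and $\beta^*$. The error is measured by $\|v\|_\Sigma=\|\Sigma^{1/2}v\|_2$.

Nguyen and Tran (2013) and Dalalyan and Thompson (2019) analysed the extended Lasso, which penalizes both $\beta$ and $\theta$. Sasai and Fujisawa (2020) proved for it the convergence rate
$$\sqrt{\frac{s\log d}n}+\frac on\sqrt{\log n\log\frac no},$$
under conditions that force $s\log d\lesssim n$ and $o\log n\lesssim n$. Thompson (2020) and Minsker, Ndaoud and Wang (2022) reduced the logarithmic factors. The benchmark for these results is
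$$r_0=\sqrt{\frac{s\log(ed/s)}n}+\frac on ,$$
the minimax rate under Huber's contamination (Gao, 2020). Diakonikolas et al. (2026) and Li and Neykov (2026) treat further contamination and noise models. These works keep $o/n$ away from $1/2$. The threshold for $\ell_1$ regression is about $0.239$ (Karmalkar and Price, 2018).

Two results describe what can happen outside this range. Without outliers, Verzelen (2012) showed that the minimax error contains a factor $\exp\{Cs\log(d/s)/n\}$, with different constants $C$ in the upper and lower bounds. For a sparse Gaussian mean, Peng and Neykov (2026) obtained the rate for every $o<n/2$. With $m=n-2o$, it is the sum
$$\sqrt{s\log(ed/s)/m}+(o/n)\sqrt{\log(en/m)}.$$

We show that in regression the two costs multiply. Under the conditions in Section 2, the minimax error contains the factor $[\binom ds\binom n{2o}]^{1/(m-s)}$. Near $o=n/2$, in the window where the sparsity starts to matter, we also determine the exact constant. Finally, we compare with Huber's contamination. Sasai and Fujisawa suggest that adversarial contamination is the harder model. The two have the same rate when $r_0$ is small, but near $o=n/2$ they can differ by a power of $n$. A separation of this kind is known for mean testing (Canonne et al., 2023).

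Section 2 states the theorems and Section 3 collects the tools. Section 4 gives the upper bounds. Sections 5 and 6 construct and analyse the samples used in the lower bounds. Section 7 combines the results.

## 2 Main theorems and outline of proof

### 2.1 Main theorems

Let $\mathcal R(\Sigma)$ be the infimum of all $r$ for which some estimator satisfies
$$\mathrm P_{\beta^*}\Big(\sup_{\|\theta\|_0\le o}\|\hat\beta(X,y+\sqrt n\theta)-\beta^*\|_\Sigma>r\Big)\le\delta\quad\text{for every $s$-sparse }\beta^*. \tag{2.1}$$
Probability measures are completed, so this event is measurable. Estimators may use $s,o,\sigma,\Sigma$, and there is no restriction on computation. Let
$$m=n-2o,\qquad A=\frac nm,\qquad h=\frac s{m-s}\log\frac{dn}{sm}.$$
We use the following conditions.

- (c1) $\delta\in(0,1/7]$, $d\ge2s$ and $m\ge2s$.
- (c2) $h\le\sqrt m$ and $\log A\le m$.

Under (c1), condition (c2) holds whenever $m\ge\log^2(nd)$. The bounds $(a/b)^b\le\binom ab\le(ea/b)^b$ and (c1) give
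$$Ae^h\le\Big[\tbinom ds\tbinom n{2o}\Big]^{1/(m-s)}\le e^3Ae^h. \tag{2.2}$$

**Theorem 2.1.** *Assume (c1). For every $\Sigma$,*
$$\mathcal R(\Sigma)\le C_\delta\,\sigma\min\{1,r_0\}\Big[\tbinom ds\tbinom n{2o}\Big]^{1/(n-2o-s)},$$
*where $C_\delta$ depends only on $\delta$. If (c2) also holds, then $\mathcal R(I_d)$ satisfies the reverse inequality with a numerical constant $c>0$ in place of $C_\delta$.*

**Corollary 2.1.** *Along a sequence satisfying (c1) and (c2) with fixed $\delta$, we have $\mathcal R(I_d)=O(\sigma r_0)$ if and only if $s\log(ed/s)=O(n)$ and $o/n$ stays away from $1/2$.*

To state the exact constant, let $Z_1,Z_2$ be independent standard normal variables and define
$$G(\lambda)=\int_0^\lambda\mathrm E\min\{e^t,e^{2t-|Z_1Z_2|}\}\,dt,\qquad K(h)=\inf_{\lambda>h}\frac{G(\lambda)}{\lambda-h}.$$

**Theorem 2.2.** *Fix $\delta$, and consider a sequence satisfying (c1) along which*
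$$A\to\infty,\qquad\frac{\log A}m\to0,\qquad h\to h_0\in[0,\infty).$$
*Then*
$$\frac{\mathcal R(I_d)}{\sigma n/(n-2o)}\to K(h_0).$$
*The same limit holds for $\sup_\Sigma\mathcal R(\Sigma)$.*

**Remark 2.1.** By Lemma 3.1, $K(0)=2/\pi$, which is the constant given by two fixed hypotheses. For every $h_0>0$ the constant is strictly larger, and $K(h)\sim e^{1+h}$ as $h\to\infty$. An example covered by the theorem is $d=n$, $s\sim\sqrt n$ and $m\sim h_0^{-1}\sqrt n\log n$.

**Theorem 2.3.** *Assume (c1), $s\log(ed/s)\le c_\delta n$ and $m\ge C_\delta\sqrt n$, for suitable constants depending only on $\delta$. Suppose that the observed pairs are i.i.d. from $(1-o/n)\mathrm P_{\beta^*}+(o/n)H$, where $H$ is an arbitrary distribution of input-output pairs. Then some estimator satisfies $\|\hat\beta-\beta^*\|_\Sigma\le C\sigma n/m$ with probability at least $1-\delta$, where $C$ is numerical.*

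**Remark 2.2.** Let $\Sigma=I_d$, $\sigma=1$, $d=n^2$, $s\asymp n^{3/4}$ and $m=2s$. The two binomial coefficients contribute factors of order $n^{5/4}$ and $n^{1/2}$, and the minimax error is of order $n^{7/4}$. Under Huber's contamination at the same level it is $O(n^{1/4})$, even though the inputs may then be contaminated too.

### 2.2 Outline of the proof

Two clean output vectors can be turned into the same observation exactly when they agree in at least $m$ coordinates. A competitor of $\beta^*$ has $\binom ds$ choices of support, $\binom nm$ choices of these coordinates, and $s$ free coefficients with which to meet $m$ constraints. This count explains the upper bound.

For the lower bound, the competitor and the $m$ coordinates must be chosen together after the sample is seen. Nevertheless, the competitor must look like a parameter fixed before sampling, since otherwise an estimator could reject it. We therefore generate two parameters symmetrically, with slightly too many observations close to both regression planes. We cancel two Hermite coefficients of this excess, and then show by a truncated second moment that the joint law looks like the ordinary model from either side.

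The excess that gives the exact constant is an exponential tilt by the clipped log-likelihood ratio of Huber (1965). Pairwise tests with the same statistic give the matching estimator.

## 3 Preliminary

From now on, (c1) holds and, by scaling, $\sigma=1$. We write $\phi$ for the standard normal density. Constants $c,C$ may change from line to line.

In the setting of Theorem 2.2, constants may depend on quantities held fixed, and $\eta_n$ denotes any sequence tending to zero. In that setting,
$$m\to\infty,\qquad s/m\le h/\log A\to0,\qquad s\log(Ad/s)=m(h_0+\eta_n). \tag{3.1}$$

We use two known facts.

**(F1)** Consider the sets formed from a bounded number of half-spaces in $(x,y)$, each involving at most $2s$ coordinates of $x$. With probability at least $1-\delta$, their empirical frequencies in the clean sample are all within $C\sqrt{(s\log(ed/s)+\log(1/\delta))/n}$ of their probabilities. This is the VC inequality (Vershynin, 2018, Section 8.3), combined with bounded differences and a union bound over supports.

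**(F2)** Let $Z$ be an $m\times j$ standard Gaussian matrix. Then $\mathrm P(s_{\max}(Z)>\sqrt m+\sqrt j+t)\le2e^{-ct^2}$ (Vershynin, 2018, Section 7.3). If $2\le j\le m$ and $k=m-j+1$, then $\mathrm P(s_{\min}(Z)\le t)\le(e\sqrt m\,t/k)^k$ (Halko, Martinsson and Tropp, 2011, Proposition A.3).

Next we relate $G$ to the clipped log-likelihood ratio. Let $[t]_\lambda$ be the projection of $t$ on $[-\lambda,\lambda]$, and let
$$u(a,b)=\lambda+\Big[\frac{a^2-b^2}4\Big]_\lambda,\qquad\mu(da,db)=\frac{\phi(a)}{2\sqrt{2\pi}}\,da\,db .$$

**Lemma 3.1.** *We have*
$$\int(e^u-1)\,d\mu=G(\lambda),\qquad\int ue^u\,d\mu=\lambda G'(\lambda),$$
$$\frac1{2\sqrt{2\pi}}\iint\min\{\phi(a)e^{u(a,b)},\phi(b)e^{u(b,a)}\}\,da\,db=G'(\lambda). \tag{3.2}$$
*Moreover, $K(0)=2/\pi$, $K(h)\ge(2/\pi)e^h$, and $K(h)\sim e^{1+h}$ as $h\to\infty$.*

*Proof.* Let $\ell=(a^2-b^2)/4$. The measure $\mu$ has density $e^{-\ell}$ with respect to $\mathcal N(0,2I_2)$, under which $\ell$ is distributed as $Z_1Z_2$. Since this law is symmetric,
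$$G'(\lambda)=e^\lambda\mathrm P(|\ell|\le\lambda)+2\mathrm E[e^{2\lambda-\ell};\ell>\lambda].$$
The right-hand side is the derivative of $\mathrm E[e^{-\ell}(e^u-1)]$ in $\lambda$. It also equals $\mathrm E[ue^{u-\ell}]/\lambda$. The left-hand side of (3.2) is $\mathrm Ee^{\lambda-(|\ell|-\lambda)_+}=G'(\lambda)$.

Finally, $e^{-\lambda}G'(\lambda)$ increases to $1$ from
$$\mathrm Ee^{-|Z_1Z_2|}=\frac2\pi\int_0^\infty te^{-t^2/2}dt=\frac2\pi.$$
Hence $G(\lambda)\ge\frac2\pi(e^\lambda-1)\ge\frac2\pi e^h(\lambda-h)$ and $G(\lambda)\sim e^\lambda$. The claims on $K$ follow. ∎

The lower bounds use the following prior $\varpi$ on unit vectors of $\mathbb R^{sp}$, where $p=\lfloor d/(2s)\rfloor\ge d/(4s)$. Split the coordinates into $s$ blocks of size $p$, and draw $z$ uniformly from $[1,2]^s$. In block $j$, put the value $\pm z_j/\|z\|_2$ at one position. The signs and positions are uniform and independent.

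**Lemma 3.2.** *Let $v_1,v_2$ be independent draws from $\varpi$. Put $\rho=v_1^\top v_2$ and $\tau=\sqrt{1-\rho^2}$.*

(a) $\mathrm E\exp\{10^{-3}s\log(2p)\rho^2\}\le1.1$.

(b) *For $0<t\le1/4$,* $\ \mathrm P(\tau\le t)\le C^sp^{-s(1-4t^2)}t^{s-1}$.

(c) *For $l\ge s$ and $R\ge4$,* $\ \mathrm E[\min\{R,1/\tau\}^l;\tau\le1/4]\le C^l(p^{-s}R^{l-s+1}+p^{-s/2})$.

The proof is in Appendix A.

**Lemma 3.3.** *Suppose that $\mathcal R(I_d)<r$. Then there is a set $\mathcal B$ of triples $(X,\beta,y)$, with $\mathrm P_\beta(\mathcal B)\le\delta$ for every $s$-sparse $\beta$, that has the following property. If $\|\beta-\beta'\|_2\ge2r$ and $y,y'$ agree in at least $m$ coordinates, then $(X,\beta,y)$ or $(X,\beta',y')$ belongs to $\mathcal B$.*

*Proof.* Let $\mathcal B$ be the event in (2.1) for an estimator with radius less than $r$. Some $Y$ differs from each of $y,y'$ in at most $o$ coordinates, and $\hat\beta(X,Y)$ is at distance at least $r$ from $\beta$ or $\beta'$. ∎

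## 4 Upper bounds on the estimation error

### 4.1 Bounds up to constants

The first bound is the regression depth argument of Gao (2020).

**Proposition 4.1.** *If $r_0\le c_\delta$, then $\mathcal R(\Sigma)\le C_\delta r_0$.*

*Proof.* Let $\hat\beta$ minimize, over $s$-sparse $\beta$,
$$\sup_{\|v\|_0\le2s}\frac1n\sum_i\operatorname{sgn}(Y_i-X_i^\top\beta)\operatorname{sgn}(X_i^\top v).$$
By (F1), all these averages are within $C_\delta r_0$ of their clean expectations. The expectation is zero for $\beta=\beta^*$, and it is $\frac2\pi\arctan\|\beta-\beta^*\|_\Sigma$ for $v=\beta^*-\beta$. Hence $\frac2\pi\arctan\|\hat\beta-\beta^*\|_\Sigma\le2C_\delta r_0$. ∎

The next estimator selects a subsample in the spirit of Steinhardt, Charikar and Valiant (2018).

**Proposition 4.2.** $\mathcal R(\Sigma)\le48\big[\delta^{-1}\binom ds\binom n{2o}\big]^{1/(m-s)}$.

*Proof.* Let $k=m-s$. For each set $M$ of $m$ rows, let $\tilde\beta_M$ be an $s$-sparse least squares fit on $M$. With clean outputs, $\|X_M(\tilde\beta_M-\beta^*)\|_2\le2\|\xi_M\|_2$.

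For $\beta$ with a given support, $\Sigma^{1/2}(\beta-\beta^*)$ lies in a fixed subspace of dimension at most $s+1$. Also,
$$\mathrm E\|\xi_M\|_2^{2k}=m(m+2)\cdots(m+2k-2)\le(2m)^k.$$
So (F2), applied given $\xi$, shows that the clean fit has error larger than $t$ with probability at most
$$\tbinom ds\,\mathrm E\Big(\frac{2e\sqrt m\|\xi_M\|_2}{kt}\Big)^k\le\tbinom ds\Big(\frac{16}t\Big)^k.$$
Take $t=16[\delta^{-1}\binom ds\binom nm]^{1/k}$. With probability at least $1-\delta$, all clean fits have error at most $t$.

Now compute the fits from $Y$. Choose a set $I$ of $n-o$ rows minimizing the diameter of $\{\tilde\beta_M:M\subset I\}$, and output any member of this family. The diameter is at most $2t$, because $n-o$ rows are uncontaminated. The set $I$ contains $m$ uncontaminated rows, so the error is at most $3t$. ∎

### 4.2 The sharp bound

We first locate $\beta^*$ near one of two points, by an anti-concentration argument from list decoding (Karmalkar, Klivans and Kothari, 2019).

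**Lemma 4.1.** *Suppose that $s\log(ed/s)\le c_\delta n$ and that at most $0.55n$ input-output pairs are replaced arbitrarily. There are estimators $\tilde\beta_1,\tilde\beta_2$ such that $\min_j\|\tilde\beta_j-\beta^*\|_\Sigma\le120$ with probability at least $1-\delta$.*

*Proof.* Call a set $I$ of at least $0.42n$ rows admissible if some $s$-sparse $\beta_I$ has absolute residuals at most $3$ on $I$. Take a maximal family of admissible sets whose pairwise intersections have fewer than $0.08n$ rows. It has at most two members, since $3(0.42)-3(0.08)>1$. Output the corresponding vectors.

Work on the event that the deviations in (F1) are at most $0.02$. Then the unreplaced rows with $|\xi_i|\le3$ form an admissible set. By maximality, it meets some member $I$ in at least $0.08n$ rows. On these rows, $v=\beta_I-\beta^*$ satisfies $|X_i^\top v|\le6$. By (F1), $0.04\le12/(\sqrt{2\pi}\|v\|_\Sigma)$. ∎

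The estimator below is built from pairwise tests, following Le Cam and Birgé (see Birgé, 2006).

**Proposition 4.3.** *In the setting of Theorem 2.2, let $x>K(h_0)$. Then eventually $\sup_\Sigma\mathcal R(\Sigma)\le xA+240$.*

*Proof.* Choose $\lambda$ with $h_0-\lambda+G(\lambda)/x<0$, and let $D=2xA$. For $0<\varepsilon<1/4$, put $u_\varepsilon(a,b)=\sup_{|t|\le\varepsilon}u(a,b+t)$. This function takes values in $[0,2\lambda]$. It vanishes outside $\{|b|\le|a|+2\sqrt\lambda+1\}$, which has finite $\mu$-measure. By dominated convergence, we can fix $\varepsilon$ so that
$$h_0-(1-2\varepsilon)\lambda+\frac1x\int(e^{u_\varepsilon}-1)\,d\mu<0. \tag{4.1}$$
Let $S(\beta)=\sum_iu(\xi_i,y_i-X_i^\top\beta)$, and define $S_\varepsilon$ in the same way from $u_\varepsilon$. We claim that, with probability tending to one,
$$S(\beta)<\lambda m\quad\text{for all $s$-sparse $\beta$ with }\|\beta-\beta^*\|_\Sigma\ge D. \tag{4.2}$$

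By (F2), (3.1) and a union bound, with probability tending to one we have $\|X_Mv\|_2^2\le Cm\log A\,\|v\|_\Sigma^2$ for all $s$-sparse $v$ and all sets $M$ of $m$ rows. On this event, for large $A$, every $s$-sparse $v$ with $\|v\|_\Sigma\le1/\log A$ has $|X_i^\top v|>\varepsilon$ for fewer than $\varepsilon m$ rows.

For each support and each integer $j\ge0$, take a $(1/\log A)$-net of the shell $2^jD\le\|\beta-\beta^*\|_\Sigma\le2^{j+1}D$. By (3.1), the total number of net points in shell $j$ is at most
$$\tbinom ds(C2^jA\log A)^s\le2^{js}e^{m(h_0+\eta_n)}.$$
If (4.2) fails on the event above, then some net point has $S_\varepsilon\ge(1-2\varepsilon)\lambda m$.

At a net point $\beta$ in shell $j$, the law of $(\xi_i,y_i-X_i^\top\beta)$ is bounded by $\mu/(2^jxA)$. For every $\gamma>0$, Markov's inequality gives
$$\mathrm P\big(S_\varepsilon(\beta)\ge(1-2\varepsilon)\lambda m\big)\le\exp\Big\{-\gamma(1-2\varepsilon)\lambda m+\frac m{2^jx}\int(e^{\gamma u_\varepsilon}-1)\,d\mu\Big\}.$$
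With $\gamma=j\log2/(2\lambda)$, the bound is at most $2^{-jm/4}e^{Cm}$. Thus the union bound over the shells $j\ge j_0$ tends to zero, for a large fixed $j_0$. For the other shells, take $\gamma=1$ and use (4.1). This proves (4.2).

Now define the antisymmetric statistic
$$T(\beta,\beta')=\sum_i\Big[\frac{(Y_i-X_i^\top\beta')^2-(Y_i-X_i^\top\beta)^2}4\Big]_\lambda .$$
Each outlier changes $T$ by at most $2\lambda$, so
$$T(\beta^*,\beta')\ge\lambda n-S(\beta')-2\lambda o=\lambda m-S(\beta').$$
Let $\mathcal C$ be the set of $s$-sparse $\beta$ such that $T(\beta,\beta')>0$ for every $s$-sparse $\beta'$ at distance at least $D$ from $\beta$. By antisymmetry, $\mathcal C$ has diameter at most $D$. On (4.2), it contains $\beta^*$.

Lemma 4.1 supplies two balls of radius $120$, one of which contains $\beta^*$ with probability tending to one. Choose a point of $\mathcal C$ in each ball that meets $\mathcal C$, and output the average of the chosen points. The error is at most $D/2+240$. ∎

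## 5 Construction of two confusable samples

In this section and the next, $\Sigma=I_d$. The construction uses moment matching in a hidden direction, as in Diakonikolas, Kane and Stewart (2017). Its analysis uses a truncated second moment, as in Reeves, Xu and Zadik (2019).

### 5.1 One observation

Fix $R,B\ge1$ and a function $w:\mathbb R^2\to[0,W]$ that vanishes outside $[-B,B]^2$ and satisfies $w(-a,-b)=w(a,b)$. Put $\kappa=W/R$ and assume $6B\kappa\le1/2$. Constants may depend on $B$.

For independent standard normal $g,g',\xi$, let
$$f(g,g',\xi)=w\big(\xi,\ \xi+R(g-g')\big).$$
Define an operator on functions of $g$ by
$$\Pi F(g)=\mathrm EF(Z_1)+\sqrt{\pi/2}\,\operatorname{sgn}(g)\,\mathrm E[Z_1F(Z_1)].$$
Then $(1-\Pi)F$ is orthogonal to $1$ and $g$, and $\|\Pi F\|_\infty\le2\|F\|_\infty$. Let $\Pi'$ be the same operator acting on $g'$, and put
$$\Delta=(1-\Pi)(1-\Pi')f .$$
In each of the variables $g,g'$, the function $f$ is supported on an interval of length $2B/R$. Hence $|\Pi f|$ and $|\Pi'f|$ are at most $1.5B\kappa$, and
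$$\mathrm Ef\le B\kappa,\qquad|\Delta-f|\le6B\kappa,\qquad\mathrm E[\Delta\mid g,\xi]=\mathrm E[g'\Delta\mid g,\xi]=0. \tag{5.1}$$
Therefore
$$q(g,g',y)=\phi(g)\phi(g')\phi(y-Rg)\{1+\Delta(g,g',y-Rg)\}$$
and $q'(g,g',y)=q(g',g,y)$ are probability densities.

Since $w$ is even, $\mathrm E[f\mid g,g']$ is symmetric in $(g,g')$, and so is $\mathrm E[\Delta\mid g,g']$. Thus $q$ and $q'$ have the same $(g,g')$-marginal. Given $(g,g')$, couple their last coordinates maximally. This gives a law of $(g,g',y,y')$ under which $y=y'$ with probability
$$\alpha=\int\min\{q,q'\}.$$

### 5.2 The whole sample

Let $U$ and $V$ be the first and second groups of $sp$ columns of $X$. We define a law $\mathrm Q$ as follows. Draw $v,v'$ independently from $\varpi$, and draw $n$ independent copies $(g_i,g_i',y_i,y_i')$ of the above vector. Set $U_i^\top v=g_i$ and $V_i^\top v'=g_i'$, and let all components of $X_i$ orthogonal to these two directions be independent standard normal. Put
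$$\beta=(Rv,0,0),\qquad\beta'=(0,Rv',0),\qquad\|\beta-\beta'\|_2=\sqrt2R.$$

Let $\mathrm P$ be the law of $(X,\beta,y)$ in the clean model with $v\sim\varpi$. Under $\mathrm Q$, this triple has density $\int L_{v'}\,\varpi(dv')$ with respect to $\mathrm P$, where $\xi=y-X\beta$ and
$$L_{v'}=\prod_i\{1+\Delta(U_i^\top v,V_i^\top v',\xi_i)\}.$$
Let $\mathcal E_{v'}$ be the event that $(U_i^\top v,V_i^\top v',\xi_i)_{i\le n}$ lies in a fixed set, to be chosen later. Define
$$\Gamma=\Gamma(v_1,v_2)=\mathrm E_{\mathrm P}[L_{v_1}L_{v_2};\ \mathcal E_{v_1}\cap\mathcal E_{v_2}].$$
We use $\rho$ and $\tau$ as in Lemma 3.2. For one row, $f_j$ and $\Delta_j$ denote the values of $f$ and $\Delta$ at $g'=V_i^\top v_j$.

**Lemma 5.1.** *We have $\mathrm Ef_1f_2\le C\kappa^2\min\{R,1/\tau\}$ and $\Gamma\le\exp(Cn\kappa^2\rho^2/\tau)$.*

*Proof.* Given $(g,\xi)$, the product $f_1f_2$ vanishes unless $(V_i^\top v_1,V_i^\top v_2)$ lies in a square of side $2B/R$. This pair has density at most $1/(2\pi\tau)$. Also $\mathrm Ef_1f_2\le W\,\mathrm Ef\le B\kappa^2R$. This proves the first bound.

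Let $\Lambda(\rho)=\mathrm E\Delta_1\Delta_2$. By (5.1) and the first bound, $\Lambda(\rho)\le C\kappa^2/\tau$. Expand $\Delta$ in Hermite polynomials of $g'$. The terms of degrees $0$ and $1$ vanish by (5.1), so $\Lambda(\rho)=\sum_{j\ge2}a_j\rho^j$ with $a_j\ge0$. Hence $\Lambda(\rho)\le4\rho^2\Lambda(1/2)$ for $|\rho|\le1/2$, and therefore $\Lambda(\rho)\le C\kappa^2\rho^2/\tau$ for all $\rho$. Finally, $\Gamma\le\{1+\Lambda(\rho)\}^n$. ∎

**Proposition 5.1.** *Suppose that $\kappa\le C_0/A$, $h\ge1/C_0$ and $A\ge A_0(B,C_0)$, where $A_0\ge16$ is sufficiently large. Assume that*

(i) $\mathrm{Bin}(n,\alpha)\ge m$ *with probability at least $0.98$;*

(ii) $\mathrm Q(\mathcal E_{v'})\ge0.98$;

(iii) $\mathrm E_{v_1,v_2}[\Gamma;\ \tau<A^{-1/2}]\le0.4$.

*Then $\mathcal R(I_d)\ge R/\sqrt2$.*

*Proof.* We have $m\le2C_0(m-s)h\le2C_0s\log(4Ap)\le Cs\log(2p)\log A$. On $\{\tau\ge A^{-1/2}\}$, Lemma 5.1 therefore gives
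$$\Gamma\le\exp(CmA^{-1/2}\rho^2)\le\exp\{10^{-3}s\log(2p)\rho^2\}.$$
By Lemma 3.2(a) and (iii), $\mathrm E\Gamma\le1.5$. This is the second moment of $\int L_{v'}1_{\mathcal E_{v'}}\varpi(dv')$ under $\mathrm P$.

Suppose that $\mathcal R(I_d)<R/\sqrt2$, and take $\mathcal B$ from Lemma 3.3. By (ii) and the Cauchy–Schwarz inequality,
$$\mathrm Q\big((X,\beta,y)\in\mathcal B\big)\le0.02+\sqrt{1.5/7}<0.49.$$
Exchanging $U$ and $V$ gives the same bound for $(X,\beta',y')$. By (i), one of these two events occurs with probability at least $0.98$, which is a contradiction. ∎

## 6 Evaluation of the second moment

We apply Proposition 5.1 with two choices of $w$.

**Proposition 6.1.** *In the setting of Theorem 2.2 with $h_0>0$, we have $\liminf\mathcal R(I_d)/A\ge K(h_0)$.*

*Proof.* Take $x_0\in(2/\pi,K(h_0))$, and take $\lambda>0$ with $G'(\lambda)=x_0$. The definition of $K$ gives $(\lambda-h_0)x_0<G(\lambda)$. For $x<x_0$ close enough to $x_0$, we can therefore fix $h'$ with
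$$\frac{\lambda G'(\lambda)-G(\lambda)}x<h'<h_0.$$
Fix $B$ so large that the left-hand side of (3.2), restricted to $[-B,B]^2$, exceeds $x$. Let
$$R=\sqrt2xA,\qquad w=(e^u-1)1_{[-B,B]^2},\qquad\mathcal E_{v'}=\{L_{v'}\le e^{h'm}\}.$$
Then $\kappa\le C/A$. For independent standard normal $g,g',\xi$, the law of $(\xi,\xi+R(g-g'))$ is bounded by $\mu/(xA)$. On $[-B,B]^2$, the ratio of their densities tends uniformly to one.

*Condition (i).* By (5.1), $1+\Delta\ge(1-6B\kappa)(1+f)$. The choice of $B$ then gives $\liminf n\alpha/m>1$. Since $m\to\infty$, (i) holds eventually.

*Condition (ii).* Let $\psi(t)=(1+t)\log(1+t)-t\ge0$. Since $\mathrm E\Delta=0$, we have $\mathrm E_{\mathrm Q}\log L_{v'}=n\mathrm E\psi(\Delta)$. Outside the square, $|\Delta|\le C/A$. The square has probability at most $C/A$, and on it $|\Delta-(e^u-1)|\le C/A$. By Lemma 3.1,
$$\mathrm E_{\mathrm Q}\log L_{v'}\le\frac mx\int\psi(e^u-1)\,d\mu+\frac{Cn}{A^2}=m\Big(\frac{\lambda G'(\lambda)-G(\lambda)}x+\eta_n\Big).$$
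The same bounds show that the variance of $\log L_{v'}$ is at most $Cm$. Chebyshev's inequality gives (ii).

*Condition (iii).* By (3.1), $s\log(Ap)=m(h_0+\eta_n)$. Since $s/m\to0$ and $(\log A)/m\to0$, Lemma 3.2(b) gives, for every fixed $t_0>0$,
$$\mathrm P(\tau<A^{-1/2})\le e^{-m(h_0/2-\eta_n)},\qquad\mathrm P(\tau<t_0/A)\le e^{-m(h_0-\eta_n)}.$$
On $\{\tau\ge t_0/A\}$, Lemma 5.1 gives $\Gamma\le e^{Cm/t_0}$. The truncation gives $\Gamma\le e^{h'm}$ everywhere. Hence
$$\mathrm E[\Gamma;\tau<A^{-1/2}]\le e^{m(C/t_0-h_0/2+\eta_n)}+e^{m(h'-h_0+\eta_n)},$$
which tends to zero if $t_0$ is large.

Thus eventually $\mathcal R(I_d)\ge xA$, and $x$ can be arbitrarily close to $K(h_0)$. ∎

**Proposition 6.2.** *There are numerical constants $A_1,h_1,c$ such that (c2), $A\ge A_1$ and $h\ge h_1$ imply $\mathcal R(I_d)\ge cAe^h$.*

*Proof.* Let $R=c_1Ae^h$, where $c_1\le1$ is chosen below. We take $h_1\ge1$ with $c_1e^{h_1}\ge1$, so that $R\ge A$. No constant $C$ below depends on $c_1$ or $h_1$.

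Take $B=1$ and $w(a,b)=W\phi(b)1_{[-1,1]^2}(a,b)$. Then $\mathrm Ef\ge c\kappa$. Choose $W$ so that $n\mathrm Ef=m+60\sqrt m$, which gives $\kappa\le C/A$.

*Condition (i).* We have $1+\Delta\ge f$, and $\phi(a)w(a,b)$ is symmetric in $(a,b)$. Hence $\alpha\ge\mathrm Ef$. By Chebyshev's inequality, $\mathrm{Bin}(n,\mathrm Ef)<m$ with probability at most $61/3600$.

*Condition (ii).* Under $\mathrm Q$, a row has $f>0$ with probability at most $\mathrm Ef+C/R$. Let $\mathcal E_{v'}$ be the event that at most
$$l=m+C_1(\sqrt m+n/R)$$
rows have $f>0$. Chebyshev's inequality gives (ii) for a numerical $C_1$. Note that $l\le Cm$.

*Condition (iii).* Let $\omega=\min\{R,1/\tau\}$ and $\zeta=\min\{1,A/\omega\}$. On $\mathcal E_{v_1}$, at most $l$ rows have $f_1f_2>0$. For each row,
$$(1+\Delta_1)(1+\Delta_2)\,\zeta^{1\{f_1f_2>0\}}\le(1+6\kappa)^2(1+f_1+f_2+\zeta f_1f_2).$$
By Lemma 5.1, the right-hand side has expectation at most $1+C/A$. Therefore
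$$\Gamma\le\zeta^{-l}(1+C/A)^n\le C^m\{1+(\omega/A)^l\}.$$
Lemma 3.2(b), (c) and $A\le e^m$ now give
$$\mathrm E[\Gamma;\tau<A^{-1/2}]\le C^m\big\{(Ap)^{-s/2}+(Ap)^{-s}(R/A)^{l-s}R\big\}.$$
We have $(Ap)^s\ge4^{-s}e^{h(m-s)}$. By (c2), we also have $R\le e^{2m}$ and
$$(l-m)\log\frac RA=C_1\Big(\sqrt m+\frac{mA}R\Big)\log\frac RA\le2C_1m.$$
Consequently
$$\mathrm E[\Gamma;\tau<A^{-1/2}]\le C^m\big(e^{-hm/4}+c_1^{m/2}\big).$$
Choosing $c_1$ small and then $h_1$ large gives (iii). ∎

## 7 Proof of main theorems

### 7.1 Case of bounded $A$ or bounded $h$

These cases follow from known techniques. The first lemma uses Fano's inequality and the two-point argument of Chen, Gao and Ren (2018).

**Lemma 7.1.** *We have $\mathcal R(I_d)\ge c\sqrt{s\log(ed/s)/n}$ and $\mathcal R(I_d)\ge\tan(\pi o/n)\ge o/m$.*

*Proof.* The Varshamov–Gilbert lemma gives $N\ge2$ unit $s$-sparse vectors at mutual distance at least $1/2$, with $\log N\ge cs\log(ed/s)$. After scaling by $r$, the Kullback–Leibler divergences between the clean samples are at most $2nr^2$. The first bound follows from Fano's inequality, or from Pinsker's inequality if $N$ is bounded.

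For the second bound, let $r=\tan(\pi o/n)$ and $\beta=-\beta'=(r,0,\dots,0)$. Given $X$, couple $y_i$ and $y_i'$ maximally, independently over $i$. They differ with probability $\mathrm P(|Z_1|\le r|Z_2|)=2o/n$. The median of $\mathrm{Bin}(n,2o/n)$ is $2o$. If $\mathcal R(I_d)<r$, Lemma 3.3 would give $1/2\le2\delta$, contrary to (c1). Finally, $r=\sin(\pi o/n)/\sin(\pi m/(2n))\ge o/m$. ∎

The next proof uses posterior resampling, as in Peng and Neykov (2026, Lemma 2.1).

**Lemma 7.2.** *There are numerical constants $h_2,c$ such that (c2), $A\le A_1$ and $h\ge h_2$ imply $\mathcal R(I_d)\ge cAe^h$.*

*Proof.* Let $R=c_2e^h$, with $c_2\le1$ and $c_2e^{h_2}\ge4$. Draw $v\sim\varpi$ and a clean sample with $\beta=(Rv,0,0)$. Draw $v'$ from the posterior given $X$ and $y_1,\dots,y_m$. Form $y'$ by keeping these $m$ outputs and generating the others from $\beta'=(Rv',0,0)$. The two triples have the same law.

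Let $Z=\int\prod_{i\le m}\phi(y_i-RU_i^\top v_2)\,\varpi(dv_2)$. Let $Z_0$ be the part of this integral where $\tau(v,v_2)\le1/4$. Then $\mathrm P(\tau(v,v')\le1/4)=\mathrm E[Z_0/Z]$.

The variable $Z$ is the density of $(y_1,\dots,y_m)$ given $X$. With probability at least $0.95$, this vector lies in the centred ball of radius $R\sqrt{40m}$, whose volume is at most $(CR)^m$. Hence $Z\ge(20CR)^{-m}$ with probability at least $0.9$.

For fixed $v,v_2$, we have $\|v-v_2\|_2\ge\tau$, so
$$\mathrm E\phi(y_i-RU_i^\top v_2)=\{2\pi(2+R^2\|v-v_2\|_2^2)\}^{-1/2}\le\min\{R,1/\tau\}/R.$$
Use Lemma 3.2(c), $p^s\ge(4A_1)^{-s}e^{h(m-s)}$ and $R\le e^m$ to get
$$\mathrm E[Z_0/Z]\le0.1+C^m(p^{-s}R^{m-s+1}+p^{-s/2})\le0.1+C^m(c_2^{m/2}+e^{-hm/4}).$$
This is at most $0.2$ if $c_2$ is small and $h_2$ is large. Thus $\|\beta-\beta'\|_2\ge R/4$ with probability at least $0.8>2\delta$. Lemma 3.3 gives $\mathcal R(I_d)\ge R/8$. ∎

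### 7.2 Proof of Theorem 2.1 and Corollary 2.1

By (2.2), the claimed order is $\min\{1,r_0\}Ae^h$. The upper bound follows from Proposition 4.1 if $r_0\le c_\delta$, and from Proposition 4.2 otherwise.

If $h\ge\max\{h_1,h_2\}$, the lower bound follows from Proposition 6.2 or Lemma 7.2. Otherwise $e^h$ is bounded. Since $A=1+2o/m$, we have
$$\min\{1,r_0\}A\le\sqrt{s\log(ed/s)/n}+3o/m,$$
and Lemma 7.1 applies.

For the corollary, $\mathcal R(I_d)/r_0$ is of order $Ae^h/\max\{1,r_0\}$. Since $h\ge cs\log(ed/s)/n$, this ratio is bounded only if $A$ and $s\log(ed/s)/n$ are bounded. If both are bounded, then so is $h$. ∎

### 7.3 Proof of Theorem 2.2

Proposition 4.3 gives the upper bound. Proposition 6.1 gives the lower bound if $h_0>0$. If $h_0=0$, Lemma 7.1 gives $\mathcal R(I_d)\ge\cot(\pi/(2A))\sim2A/\pi$. ∎

### 7.4 Proof of Theorem 2.3

The assumption on $m$ makes $n$ large. So, with probability at least $1-\delta/4$, at most $55\%$ of the first half of the sample is contaminated. Apply Lemma 4.1 to this half at level $\delta/4$. Let each observation in the second half vote for the candidate with the smaller absolute residual, and output the winner.

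Condition on the first half, and suppose that $\|\tilde\beta_1-\beta^*\|_\Sigma\le120$. If $\|\tilde\beta_2-\beta^*\|_\Sigma\le484A$, either output is accurate enough. Otherwise the residuals $e_1,e_2$ of a clean observation are centred and jointly Gaussian, and the ratio $t$ of their standard deviations is at most $1/(4A)$. The angle between $e_2-e_1$ and $e_2+e_1$ in $L^2$ is at most $2\arcsin t$. Hence
$$\mathrm P(|e_2|\le|e_1|)\le\tfrac2\pi\arcsin t\le t.$$
Each vote therefore goes to $\tilde\beta_1$ with probability at least $1-o/n-t\ge1/2+m/(4n)$. By Hoeffding's inequality, $\tilde\beta_1$ fails to win with probability at most $e^{-cm^2/n}\le\delta/2$. ∎

## Appendix A: Proof of Lemma 3.2

(a) Let $b=\log(2p)$. We first show that, for all $t$,
$$1+(\cosh t-1)/p\le e^{2t^2/b}.$$
If $|t|\ge b$, the left-hand side is at most $e^{|t|}$. If $|t|<b$, then $(\cosh t-1)/t^2\le(\cosh b-1)/b^2\le p/b^2$, and $b\ge1/2$.

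Given the magnitudes, $\rho$ is a sum of $s$ independent symmetric terms. Each is non-zero with probability $1/p$ and has absolute value at most $4/s$. Thus $\mathrm Ee^{t\rho}\le e^{32t^2/(sb)}$. Take $t=\sqrt{sb/500}\,Z_1$ and average over $Z_1$. This gives the bound $(1-0.128)^{-1/2}<1.1$.

(b) If $\tau\le t$, then $v_1$ is within $\sqrt2t$ of $v_2$ or $-v_2$. By symmetry, it is enough to treat $v_2$. Each block with different positions adds at least $1/(2s)$ to $\|v_1-v_2\|_2^2$. So the positions agree in at least $s(1-4t^2)$ blocks, which has probability at most $2^sp^{-s(1-4t^2)}$.

The two vectors of magnitudes must also be within $\sqrt2t$, and they are independent of the positions. For $s\ge2$, the vector $z/\|z\|_2$ has density at most $(2\sqrt s)^s$ with respect to surface measure. A cap of radius $\sqrt2t$ has area at most $(Ct/\sqrt s)^{s-1}$. So this event has probability at most $C^st^{s-1}$, a bound that is trivial for $s=1$.

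(c) Let $k=l-s+1$ and $a=4st^2\log p$, where $t\le1/4$. Separating the cases $a\le k$ and $a>k$, we get
$$e^a\le e^k+(a/k)^ke^a\le e^k+(4t)^{2k}\Big(\frac{s\log p}{4k}\Big)^kp^{s/4}\le e^k+(4t)^{2k}p^{s/2}.$$
By (b), $\mathrm P(\tau\le t)\le C^lt^{s-1}(p^{-s}+p^{-s/2}t^{2k})$. Insert this in
$$\mathrm E[\min\{R,1/\tau\}^l;\tau\le1/4]=4^l\,\mathrm P(\tau\le1/4)+\int_{1/R}^{1/4}l\,t^{-l-1}\,\mathrm P(\tau\le t)\,dt.$$
The two resulting integrands are multiples of $t^{-k-1}$ and $t^{k-1}$, and integrating them gives the claim. ∎
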